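\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{assumption}[theorem]{\textbf{Assumption}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{remark}[theorem]{\textbf{Remark}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EndProof}{\hfill$\blacksquare$\par\medbreak}

\title{\bf A Speed Limit for Accelerated Consensus\\ in Switching Networks with Symmetric Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed network with spectral gap $1/\chi$, Chebyshev polynomials reduce the time constant of average consensus from $\chi$ to $\sqrt\chi$. We study how fast the network may change before this gain is lost. The weights are symmetric and the gap is at least $1/\chi$ at every round. Change is measured by a speed $v$, the displacement per round of a square root of the Laplacian pseudoinverse, which only has to be accurate within a factor $1\pm v$. We give a linear iteration, with one transmitted number per round and $O(\log\chi)$ registers per agent, that keeps the time constant $O(\sqrt\chi)$ up to speeds of order $1/(\log\chi\log\log\chi)$. This threshold is of the exact order for linear recurrences with constant scalar coefficients and any finite memory, when weights of both signs are admitted. At higher speeds the iteration still gains a factor of order $\exp(c/(v\log(1/v)))$ over $\chi$. In the worst case no distributed algorithm gains more than order $\exp(10/v)$, even with nonnegative weights. As an application, slowly moving agents with a bounded and locally even density, which may vary in space and time, reach the Chebyshev rate without knowing their positions.
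\end{abstract}

\section{Introduction}

Chebyshev polynomials are the classical means of accelerating a symmetric linear iteration~\cite{GV}. In the consensus problem, a group of agents must agree on the average of their measurements by talking to their neighbors. If the weight matrix has spectral gap $1/\chi$, the standard iteration has a time constant of order $\chi$. The Chebyshev recurrence~\cite{MMS} and its fixed-gain relatives~\cite{MGS,OCR} lower it to order $\sqrt\chi$. For fixed networks this cannot be improved in the worst case~\cite{Scaman}, and adding more past states to the recurrence does not help~\cite{Sarlette}.

The situation is different when the topology changes. Montijano, Montijano and Sag\"u\'es~\cite{MMS} proved that the Chebyshev recurrence converges under arbitrary switching among connected graphs if its parameters are conservative enough. In their simulations, much more aggressive parameters worked well when the graph evolved with the motion of the agents, and some of them diverged when the graph was redrawn at every round. They attributed the difference to the variability of the eigenvectors. This raises a quantitative question: how much can the eigenvectors move per round if the Chebyshev rate is to be kept?

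Some restriction is necessary. Under arbitrary switching the dependence on $\chi$ is linear~\cite{Kovalev}, even if only two links change per round~\cite{Metelev2}. Acceleration has been obtained when a connected subgraph persists during the whole execution~\cite{Metelev1}, and for small Markovian fluctuations around a fixed matrix~\cite{Metelev2}. The closest result to ours is due to Dvinskikh et al.~\cite{WAVE}. By restarting the Chebyshev recurrence they keep the time constant $O(\sqrt\chi)$ if consecutive matrices differ by $O(\chi^{-3/2})$, or if changes are detected and are $\Omega(\sqrt\chi)$ rounds apart. A large group of moving agents creates and breaks links at every round, and generally meets neither condition. The effect of mobility on unaccelerated gossip is studied in~\cite{SD}. In the related setting of optimization with relative gradient errors, errors much larger than the inverse logarithm of the condition number are known to prevent full acceleration~\cite{VG}.

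In this paper we assign a speed $v$ to a sequence of symmetric weight matrices with a uniform gap. The definition measures the motion of each eigenvector on its own time scale, and it involves no reference network, geometry or probabilistic model. In these terms, the variation compatible with the Chebyshev rate is only logarithmically small in $\chi$. We prove the following.
\begin{itemize}
\item A linear iteration with momentum on several time scales has time constant
\[
O\Big(\sqrt\chi+\chi\, e^{-c/(v\log(1/v))}\Big).
\]
In particular, it keeps the Chebyshev rate if $v\le c/(\log\chi\log\log\chi)$.
\item In the worst case, every distributed algorithm needs $\Omega(\sqrt\chi+\chi e^{-10/v})$ rounds to halve the error. This holds with nonnegative weights and unlimited messages.
\item Every linear recurrence with constant scalar coefficients and finite memory that has the Chebyshev rate on fixed networks fails to converge on some sequence of speed $O(1/(\log\chi\log\log\chi))$. This sequence may have negative weights.
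\end{itemize}
The speed limit is therefore determined up to a constant for such recurrences, and up to a factor $\log\log\chi$ for arbitrary algorithms.

The paper is organized as follows. Section II gives the background and defines the speed. Section III presents the algorithm and Section IV its convergence. Section V contains the two lower bounds. Section VI bounds the speed of proximity networks of moving agents, and Section VII concludes. The longer proofs are in the Appendix.

\section{\bf Background on Distributed Consensus and the Speed of a Network}

Consider $N$ agents that communicate at round $n\ge0$ through an undirected graph $\mathcal G(n)$. The weight matrix $A(n)=[a_{ij}(n)]$ has $a_{ij}(n)=0$ whenever $i\ne j$ are not neighbors. We write $L(n)=I-A(n)$ for the Laplacian, $L(n)^+$ for its pseudoinverse, and $\Pi=I-\one\one^T/N$. Agent $i$ starts with $x_i(0)\in\mathbb R$. The average of these values is $\bar x$, and the error is $e(n)=x(n)-\bar x\one$.

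Norms are Euclidean or spectral. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\begin{assumption}[Symmetric Weights with a Gap]\label{gap}
For some $\chi\ge8$ and all $n$, the matrix $A(n)$ is symmetric, $A(n)\one=\one$, and $\chi^{-1}\Pi\preceq L(n)\preceq2\Pi$.
\end{assumption}

Symmetric stochastic matrices with second eigenvalue at most $1-1/\chi$ satisfy the assumption. Negative weights are also allowed, as they are for the gossip matrices of~\cite{Scaman,WAVE}.

\begin{definition}[Speed]\label{speed}
Let $0<v\le1/2$. The sequence $A(n)$ has speed at most $v$ if there are real matrices $F(n)$, with $N$ rows and a common number of columns, such that for all $n$
\begin{equation}\label{speedEq}
(1-v)F(n)F(n)^T\preceq L(n)^+\preceq(1+v)F(n)F(n)^T,\qquad \|F(n+1)-F(n)\|\le v.
\end{equation}
\end{definition}

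The rows of $F(n)$ place the agents in a Euclidean space in which squared distances approximate effective resistances. The definition asks this picture to move slowly. The matrices $F(n)$ are used only in the analysis, and the agents do not know them.

To see the role of the eigenvectors, suppose that $L(n)=V(n)DV(n)^T$, where $V(n)$ has $N-1$ orthonormal columns and $D$ is a constant diagonal matrix. Then \eqref{speedEq} holds if
\[
\|(V(n+1)-V(n))D^{-1/2}\|\le v.
\]
In a Chebyshev iteration, a mode with small Laplacian eigenvalue $\lambda$ oscillates with a period of order $\lambda^{-1/2}$. The condition lets its eigenvector turn by an angle of order $v$ per period. The eigenvalues may change too. Taking $F(n)=(L(n)^+)^{1/2}$ shows that $\|L(n+1)-L(n)\|\le2v\chi^{-3/2}$ is sufficient for \eqref{speedEq}, but \eqref{speedEq} also admits changes in $L(n)$ of order $v$ at every round.

\section{\bf Consensus Algorithm Using Several Time Scales}

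Fix an integer $m\ge1$ and a small absolute constant $w>0$. For $j=1,\dots,m$, let $\eta_j=2^{-j}$ and $\beta_j=1-\eta_j$. Let $w_j=w/m$ for $j<m$, and $w_m=w$. The consensus rule is
\begin{equation}\label{rule}
\begin{split}
y_j(n)&=\beta_j\,y_j(n-1)+L(n)x(n),\qquad y_j(-1)=0,\\
x(n+1)&=x(n)-\sum_{j=1}^m w_j\,y_j(n).
\end{split}
\end{equation}
All the $y_j(n)$ are orthogonal to $\one$, so the average is preserved. Combining momentum terms with geometrically spaced decay rates is the aggregated momentum idea of Lucas et al.~\cite{AggMo}. Our gains have the following informal motivation.
\begin{itemize}
\item The term $j=m$ alone is a second order recurrence with fixed gains. For $2^m\asymp\sqrt\chi$ it has the Chebyshev rate, but it damps all the modes equally slowly, so small changes of the network can excite the fast ones.
\item The other terms remove a fraction of order $1/m$ of each faster oscillation per period. Their gains add up to less than $w$, so the step size is affected only by a constant.
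\end{itemize}
Algorithm~\ref{alg} gives the distributed implementation.

\begin{algorithm}[!ht]
\caption{Consensus with several time scales, agent $i$}\label{alg}
\begin{algorithmic}[1]
\Require $x_i(0)$, $m$
\State $y_{1,i}=\dots=y_{m,i}=0$
\For{$n=0,1,2,\dots$}
\State Broadcast $x_i(n)$ and compute $g_i=\sum_{l\ne i}a_{il}(n)(x_i(n)-x_l(n))$
\State $y_{j,i}\gets\beta_jy_{j,i}+g_i$ for $j=1,\dots,m$
\State $x_i(n+1)=x_i(n)-\sum_jw_jy_{j,i}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{\bf Analysis with a Switching Communication Topology}

The main result shows that each additional register doubles the guaranteed rate, while the admissible speed decreases only slightly faster than $1/m$.

\begin{theorem}[Convergence of the algorithm]\label{upper}
There are absolute constants $w,c,C>0$ with the following property. Let $A(n)$ satisfy Assumption~\ref{gap} and have speed at most $v$. If
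\begin{equation}\label{mcond}
4^m\le\chi\qquad\text{and}\qquad v\,m\log(2m)\le c,
\end{equation}
then iteration \eqref{rule} satisfies, for all $n\ge0$,
\[
\|e(n)\|\le C\,4^m\exp\!\big(-c\,2^m n/\chi\big)\,\|e(0)\|.
\]
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{corollary}[Number of rounds]\label{rounds}
Suppose that Assumption~\ref{gap} holds, that the speed is at most $v$, and that $\chi$ and $v$ are known. For $0<\tol\le1/2$, the agents can obtain $\|e(n)\|\le\tol\,\|e(0)\|$ within
\begin{equation}\label{roundsEq}
C\sqrt\chi\,\log\frac{\chi}{\tol}+C\chi\exp\Big(-\frac{c}{v\log(1/v)}\Big)\log\frac1{\tol}
\end{equation}
rounds, each agent transmitting one number per round.
\end{corollary}
\begin{IEEEproof}
Take the largest $m$ satisfying \eqref{mcond}. By the theorem, $C\chi2^{-m}(m+\log(1/\tol))$ rounds suffice. If $4^{m+1}>\chi$, this is bounded by the first term of \eqref{roundsEq}. Otherwise $m+1\ge c/(v\log(1/v))$, and $m2^{-m}\le C2^{-m/2}$ gives the second term. If no $m\ge1$ satisfies \eqref{mcond}, then $v$ exceeds an absolute constant and the iteration $x(n+1)=(I-L(n)/2)x(n)$ suffices.
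\end{IEEEproof}

\begin{remark}
The proof uses a noncausal multiplier, as in robust stability theory~\cite{IQC}. Here the multiplier is a truncated Hilbert transform in time, and the changes of the network enter through its commutator with $F(n)$. This is a matrix version of Calder\'on's commutator~\cite{Calderon}. The factor $\log(2m)$ comes from a triangular truncation over the $m$ time scales~\cite{KP}. A similar iterated logarithm occurs in the operator continuity of the absolute value~\cite{AP}. The next section shows that the factor cannot be removed.
\end{remark}

\section{\bf Analysis of the Speed Limit}

We first consider arbitrary deterministic distributed algorithms. Messages, memory and computation are unlimited, and the agents may know the whole sequence $A(n)$ in advance. The only restriction is that information about $x(0)$ crosses one link per round. As in~\cite{Kovalev,Metelev2}, we slow the information down with a moving bottleneck. The task is to shape the bottleneck so that it advances one agent per round while the network has small speed.

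\begin{theorem}[Limit for any algorithm]\label{anyAlg}
For every $\chi\ge8$ and $0<v\le1/2$ there is a sequence of nonnegative weight matrices, satisfying Assumption~\ref{gap} and with speed at most $v$, on which every distributed algorithm needs at least
\[
c\big(\sqrt\chi+\chi e^{-10/v}\big)
\]
rounds to guarantee $\|e(n)\|\le\|e(0)\|/2$.
\end{theorem}
\begin{IEEEproof}
Let $N=4n_*$, and consider the two initial conditions that equal $+1$, respectively $-1$, on the agents $1,\dots,2n_*$ and vanish elsewhere. Both have $\|e(0)\|^2=n_*$. Suppose that after $n<n_*$ rounds only the agents $1,\dots,2n_*+n$ can distinguish them. At least $n_*+1$ agents then give the same estimate for the averages $1/2$ and $-1/2$, so in one of the two cases $\|e(n)\|^2>n_*/4$. Hence $n_*$ rounds are needed.

For $b\perp\one$ put $B_i=b_1+\dots+b_i$, and note that $B_i^2\le n_*\|b\|^2$. A fixed path with weights $1/2$ has $b^TL^+b=2\sum_iB_i^2\le8n_*^2\|b\|^2$. It gives the lower bound $n_*=\lfloor\sqrt{\chi/8}\rfloor$.

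For the other term, set
\[
\alpha=v/5,\qquad \ell=\lceil e^{10/v}\rceil,\qquad n_*=\lfloor\chi/(9\ell)\rfloor,\qquad \varphi(k)=\max\{0,\,2-\alpha\log(k+1)\}.
\]
If $n_*\le\ell$, then $\chi/\ell\le C\sqrt\chi$ and the path already proves the theorem. Assume $n_*>\ell$.

\emph{The networks.} For $2n_*<p\le3n_*$, build a tree of resistors as follows. Auxiliary nodes $1,\dots,N$ form a path whose edge $i$, from $i$ to $i+1$, has resistance $h_p(i)^2$. Agent $i$ is attached to auxiliary node $i$ through the resistance $t_p(i)^2$. Here
\[
h_p(i)=\begin{cases}\varphi(i-p),& i\ge p,\\ \varphi(p-1-i),& i<p,\end{cases}
\qquad t_p(i)=\min\{1,\alpha|i-p|\}.
\]
Nodes joined by a zero resistance are identified; no two agents are identified in this way. Eliminating the remaining auxiliary nodes by a Schur complement (Kron reduction~\cite{Kron}) gives a Laplacian $L_p$ on the agents, with nonnegative link weights and the same dissipated power for every current injection. Thus, for $b\perp\one$,
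\begin{equation}\label{power}
b^TL_p^+b=\sum_ih_p(i)^2B_i^2+\sum_it_p(i)^2b_i^2\le(8\ell n_*+1)\|b\|^2\le\chi\|b\|^2.
\end{equation}
The entry $(L_p)_{ii}$ is the conductance seen from agent $i$ when all other agents are grounded. Let $k=|i-p|$. If $\alpha k\ge1$, the corresponding resistance is at least $t_p(i)^2=1$. Otherwise, grounding also the auxiliary nodes $i\pm1$ shows that it is at least $(\alpha k)^2+(2-\alpha k)^2/2\ge1$. So $I-L_p$ is stochastic and satisfies Assumption~\ref{gap}.

Since $t_p(p)=0$, agent $p$ separates the tree, and $L_p$ has no link between an agent $i<p$ and an agent $j>p$. We use $p(n)=\min\{2n_*+1+n,3n_*\}$ at round $n$. By induction, the information has reached at most the agents $1,\dots,2n_*+n$ after $n<n_*$ rounds.

\emph{The speed.} By \eqref{power}, $L_p^+=F_pF_p^T$, where $F_p^Tx$ lists the numbers $h_p(i)B_i$ and $t_p(i)b_i$ for $b=\Pi x$. When $p$ increases by one, the second group changes by at most $\alpha\|b\|$ in norm. In the first group, the edges $p+k$ and $p-k$ exchange their coefficients $a=\varphi(k)$ and $a'=\varphi(k-1)$, for $1\le k\le\ell$, and nothing else changes.

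If $(a,a')\ne0$, let $R$ be the plane rotation taking $(a,a')$ to $(a',a)$. Its cosine is $2aa'/(a^2+a'^2)$. The matrix $\diag(a',a)-R\diag(a,a')$ annihilates $(1,1)^T$, and its first column has squared norm
\[
\frac{(a^2-a'^2)^2}{a^2+a'^2}\le2(a-a')^2\le\frac{2\alpha^2}{k^2}.
\]
Let $O_p$ be the orthogonal matrix formed by these rotations and the identity on the other coordinates. We have $B_{p+k}-B_{p-k}=\sum_{l=1}^k(b_{p+l}+b_{p+1-l})$. Hardy's inequality $\sum_k(k^{-1}\sum_{l\le k}u_l)^2\le4\sum_lu_l^2$~\cite{HLP} therefore yields
\[
\|(F_{p+1}^T-O_pF_p^T)x\|^2\le\alpha^2\|b\|^2+2\alpha^2\sum_{k=1}^{\ell}\frac{(B_{p+k}-B_{p-k})^2}{k^2}\le17\alpha^2\|b\|^2\le v^2\|x\|^2.
\]
Put $Q_0=I$ and $Q_{n+1}=O_{p(n)}Q_n$ while $p(n)$ increases, and keep $Q_n$ constant afterwards. Then $F(n)=F_{p(n)}Q_n$ satisfies \eqref{speedEq}. Since $n_*\ge c\chi e^{-10/v}$, the better of the two constructions proves the theorem.
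\end{IEEEproof}

For example, if $v\ge40/\log\chi$, every algorithm needs $c\chi^{3/4}$ rounds.

We next consider \emph{stationary recurrences}, that is, iterations
\begin{equation}\label{stationary}
x(n+1)=x(n)-\sum_{l=0}^n\kappa_{n-l}\,L(l)x(l)
\end{equation}
with real scalars $\kappa_l$ such that $\kappa(z)=\sum_l\kappa_lz^l$ is rational. The coefficients and the degree may depend on $\chi$. This class contains the second order method of~\cite{MGS}, the recurrences with any number of past states of~\cite{Sarlette}, and \eqref{rule}, for which $\kappa_l=\sum_jw_j\beta_j^l$. The \emph{convergence factor} on a sequence of matrices is the largest value of $\limsup_n\|e(n)\|^{1/n}$ over all initial conditions.

\begin{theorem}[Limit for stationary recurrences]\label{statLower}
For every $K\ge1$ there is $\chi_0(K)$ such that the following holds for $\chi\ge\chi_0(K)$. Suppose that a stationary recurrence has convergence factor at most $e^{-1/(K\sqrt\chi)}$ on every fixed matrix satisfying Assumption~\ref{gap}. Then there is a sequence satisfying Assumption~\ref{gap}, possibly with negative weights and with speed at most
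\[
\frac{CK}{\log\chi\,\log\log\chi},
\]
on which $e(n)$ does not tend to zero for some initial condition.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{corollary}[Exact order of the threshold]\label{threshold}
Let $v_K(\chi)$ be the supremum of the $v$ for which some stationary recurrence has convergence factor at most $e^{-1/(K\sqrt\chi)}$ on all sequences of speed at most $v$ satisfying Assumption~\ref{gap}. For every $K$ above an absolute constant and all sufficiently large $\chi$,
\[
\frac{c}{\log\chi\,\log\log\chi}\le v_K(\chi)\le\frac{CK}{\log\chi\,\log\log\chi}.
\]
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{upper} with $m=\lfloor\log_4\chi\rfloor$, and Theorem~\ref{statLower}.
\end{IEEEproof}

We close the section by discussing the assumptions and what remains open.
\begin{itemize}
\item \emph{Symmetry and connectivity:} Both are required at every round. Directed and jointly connected graphs are not covered.
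\item \emph{Knowledge of the network:} The only parameter to tune is $m$. A bound on $v$ is enough to guarantee convergence, because Assumption~\ref{gap} remains true when $\chi$ is increased to $4^m$.
\item \emph{The remaining gap:} For unrestricted algorithms, the exponents in Corollary~\ref{rounds} and Theorem~\ref{anyAlg} differ by a factor of order $\log(1/v)$. We do not know whether algorithms outside the class \eqref{stationary} can remove it, or whether Theorem~\ref{statLower} holds with nonnegative weights.
\end{itemize}

\section{\bf Networks That Evolve with Motion}

We now bound the speed of a proximity network. The agents move in a connected finite union $\Omega$ of closed squares of side $4$, taken from a planar grid, and communicate within distance $1$. Let $d_i(n)$ be the number of agents within that distance of agent $i$, itself included. Given a common lower bound $\bar d$ on these numbers, neighbors use the weights
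\begin{equation}\label{weights}
a_{ij}(n)=\frac{\bar d}{d_i(n)\,d_j(n)},
\end{equation}
and the diagonal completes each row sum to one. These matrices are symmetric and stochastic. Dividing by both degrees is the normalization used by Coifman and Lafon~\cite{CL} to cancel the sampling density.

For the analysis only, divide $\Omega$ into square cells of side $\epsilon$, where $1/(3\epsilon)$ is an integer. Distances between cells are measured between their centers.

\begin{assumption}[Slow Motion and Locally Even Density]\label{motion}
At every round:
\begin{itemize}
\item[i)] each agent moves a distance at most $\epsilon$;
\item[ii)] no cell is empty, and the populations of two cells at distance at most $2$ differ by a factor at most $1+\epsilon$;
\item[iii)] $\bar d\le d_i(n)\le\Gamma\bar d$ for all $i$, where $\Gamma$ is a constant.
\end{itemize}
\end{assumption}

\begin{theorem}[Speed of a proximity network]\label{mobile}
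There is $C_\Gamma$, depending only on $\Gamma$, such that under Assumption~\ref{motion} with $\epsilon\le1/(2C_\Gamma)$ the weights \eqref{weights} have speed at most $C_\Gamma\epsilon$. They satisfy Assumption~\ref{gap} with a $\chi$ that depends only on $\Omega$ and $\Gamma$. If $\Omega$ is a square of side $R$, one can take $\chi=C_\Gamma R^2$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}
Fix $\Gamma$ and take a square of side $R$. If $\epsilon$ is at most a small multiple of $1/(\log R\log\log R)$, Algorithm~\ref{alg} reaches the tolerance in $O(R\log(R/\tol))$ rounds. This is within a logarithm of the diameter, although neighbors may separate after $O(1/\epsilon)$ rounds. The trajectories may be adversarial. The density need not be stationary, so the group may gather and spread repeatedly within the limits of Assumption~\ref{motion}.
\end{remark}

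\section{\bf Conclusions}

We have quantified the variation of a symmetric, uniformly connected network that is compatible with accelerated consensus. With logarithmically many registers, a linear iteration keeps the Chebyshev rate up to speeds of order $1/(\log\chi\log\log\chi)$. No stationary recurrence goes further when signed weights are admitted, and no algorithm goes beyond order $1/\log\chi$. Above the threshold, the attainable gain is exponential in the inverse speed, up to a logarithm in the exponent.

\appendix
\subsection{Proof of Theorem \ref{upper}}

We work with real square summable vector sequences on $\mathbb Z$, with transform $\hat g=\sum_ng(n)\zeta^n$, $\zeta=e^{i\omega}$. Scalar filters act componentwise and are identified with their symbols. The delay $(Zg)(n)=g(n-1)$ has symbol $\zeta$. A star denotes the adjoint, and $[X,Y]=XY-YX$. Put
\[
\eta=\eta_m,\qquad s=|1-\zeta|,\qquad r^2=s^2+\eta^2,\qquad \|g\|_r^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\|\hat g\|^2}{r^2}\,d\omega,
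\]
\[
P_0=1,\qquad P_j=\eta_j(1-\beta_jZ)^{-1},\qquad P=P_m,\qquad H=\frac12\sum_{j=1}^m(P_j-P_j^*).
\]
Since $|1-\beta_j\zeta|^2=\eta_j^2+\beta_js^2$, we have $|P_j|\le1$, and $H$ has symbol $ih$ with
\[
h=\sin\omega\sum_{j=1}^m\frac{\eta_j\beta_j}{\eta_j^2+\beta_js^2}.
\]
We will use the bound
\begin{equation}\label{dyadic}
\sum_j\frac{\eta_js}{s^2+\eta_j^2}\le4,
\end{equation}
which holds because each term is at most $\min\{s/\eta_j,\eta_j/s\}$. In particular $\|H\|\le C$. Two auxiliary results are needed.

\begin{lemma}\label{comm}
Let $\Phi$ be multiplication by a bounded sequence of matrices with $\|\Phi(n)-\Phi(n-1)\|\le v$. Then $\|[\Phi,P]\|\le v/\eta$, and
\[
\|[\Phi,H]g\|+\|[\Phi,P^*P]g\|\le Cv\log(2m)\,\|g\|_r.
\]
\end{lemma}
\begin{IEEEproof}
The operator $\Delta=[\Phi,Z]$ has norm at most $v$, and $[\Phi,Z^{-1}]=-Z^{-1}\Delta Z^{-1}$. The formula for the commutator with an inverse gives $[\Phi,P_j]=(\beta_j/\eta_j)P_j\Delta P_j$, and similarly for $P_j^*$. Both commutators thus have norm at most $v/\eta_j$. Using $1-P_j=(\beta_j/\eta_j)P_j(1-Z)$, we also get
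\begin{equation}\label{commId}
[\Phi,P_j](1-Z)=P_j\Delta(1-P_j),\qquad [\Phi,P_j^*](1-Z)=Z^{-1}P_j^*\Delta(1-P_j^*).
\end{equation}
Write $g=(1-\beta_mZ)u=(1-Z)u+\eta Zu$, so that $\|u\|\le\sqrt2\|g\|_r$. The commutators with $H$ and $P^*P$ have norm at most $2v/\eta$, which takes care of $\eta Zu$. By \eqref{commId} and the product rule, $\|[\Phi,P^*P](1-Z)\|\le4v$. It remains to bound $[\Phi,H](1-Z)$.

Let $S_j=P_j-Z^{-1}P_j^*$ and $B_j=P_{j-1}-P_j$ for $1\le j\le m$, and let $B_{m+1}=P_m$. From \eqref{commId},
\begin{equation}\label{triangles}
\begin{split}
2[\Phi,H](1-Z)&=\sum_jS_j\Delta(1-P_j)+\sum_jZ^{-1}P_j^*\Delta(P_j^*-P_j)\\
&=\sum_{l\le j}S_j\Delta B_l+\sum_{l>j}Z^{-1}B_l^*\Delta(P_j^*-P_j).
\end{split}
\end{equation}
For $j\le m$, a direct calculation bounds each of $|S_j|$, $|B_j|$ and $|P_j^*-P_j|$ by $C\eta_js/(s^2+\eta_j^2)$. By \eqref{dyadic}, in each of these three families the absolute values of the symbols have sum at most $C$.

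By repeated bisection, each triangle of indices in \eqref{triangles} splits into $O(\log(2m))$ layers. Each layer is a union of rectangles with pairwise disjoint row sets and pairwise disjoint column sets. One layer contributes an operator $\sum_aX_a\Delta Y_a$, where the filters satisfy $\sum_a|X_a|^2\le C$ and $\sum_a|Y_a|^2\le C$ pointwise. By Cauchy--Schwarz and Parseval,
\[
\Big|\Big\langle u',\sum_aX_a\Delta Y_au\Big\rangle\Big|\le v\Big(\sum_a\|X_a^*u'\|^2\Big)^{1/2}\Big(\sum_a\|Y_au\|^2\Big)^{1/2}\le Cv\|u'\|\|u\|.
\]
Adding the layers proves the lemma.
\end{IEEEproof}

For constants $\theta,c_0\in(0,1/4)$, define
\[
\sigma=\frac{c_0}{\chi\eta},\qquad \rho=1+\sigma,\qquad M=\frac\theta m+\theta P^*P+H,\qquad k(z)=\sum_{j=1}^m\frac{w_jz}{(1-z)(1-\beta_jz)}.
\]
The condition $4^m\le\chi$ gives $\sigma\le c_0\eta$.

\begin{lemma}\label{symbol}
There are absolute constants $\theta,w,c_0,c_1>0$ such that:
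\begin{itemize}
\item[i)] for all $\omega$, with $k$ evaluated at $\rho\zeta$,
\begin{equation}\label{symbolEq}
\re(\overline Mk)+\frac{\theta}{6m}+\frac{\theta}{6\chi}|Pk|^2\ge\frac{c_1}{mr^2};
\end{equation}
\item[ii)] $k(z)\notin[-\chi,-1/2]$ for $|z|\le\rho$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
In this proof $c$ and $C$ do not depend on $\theta$, $w$ or $c_0$. Write $k=\sum_jw_j/d_j$, where $d_j=z^{-1}+\beta_jz-1-\beta_j$. At $z=\rho\zeta$ we have $d_j=-(\alpha_j+i\gamma_j\sin\omega)$, with
\[
\alpha_j=(1-\rho^{-1})(1-\beta_j\rho)+(\rho^{-1}+\beta_j\rho)s^2/2,\qquad \gamma_j=\rho^{-1}-\beta_j\rho.
\]
Let $q^2=s^2+\sigma^2$. Since $\sigma\le\eta_j/4$,
\[
0\le\alpha_j\le\sigma\eta_j+s^2,\qquad \gamma_j\ge\eta_j/2,\qquad |d_j|^2\asymp q^2(s^2+\eta_j^2).
\]
Let $\nu=1/m+\eta^2/r^2$, so that $0\le\re M\le2\theta\nu$. We have $\re(\overline Mk)=h\im k+\re M\re k$, and
\[
h\im k\ge cw\nu\frac{\sin^2\omega}{q^2r^2},\qquad
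|\re M\re k|\le C\theta w\nu\frac{s^2+\sigma r}{q^2r^2},\qquad
|Pk|^2\ge\frac{cw^2\eta^2}{q^2r^4}.
\]
For the first bound, an index with $\eta_j\asymp r$ gives $\sum_j\eta_j/(s^2+\eta_j^2)\ge c/r$. That index and $j=m$ give $\sum_jw_j\eta_j/(s^2+\eta_j^2)\ge cw\nu/r$. The second bound uses $\sum_jw_j\le2w$ and $\eta_j/(s^2+\eta_j^2)\le1/r$. The third holds because all the $1/d_j$ lie in one closed quadrant, so $|k|\ge w/|d_m|$.

Note that $\sin^2\omega\ge3s^2/4$ for $s\le1$. There are three cases.
\begin{itemize}
\item If $s\ge1$, then $q\asymp r\asymp1$ and $\nu\le2/m$. The negative term is at most $C\theta w/m$, which is below $\theta/(12m)$ for small $w$.
\item If $\eta\le s\le1$, then $q\asymp r\asymp s$ and $\sigma r\le s^2$. Hence $\re(\overline Mk)\ge(c-C\theta)w\nu/r^2$, which suffices for small $\theta$.
\item If $s\le\eta$, then $r\asymp\eta$ and $\nu\asymp1$. Since $1/\chi=\sigma\eta/c_0$, the left side of \eqref{symbolEq} is at least
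\[
\frac{w}{q^2\eta^2}\Big[(c-C\theta)s^2+\theta\Big(\frac{cw}{c_0}-C\Big)\sigma\eta\Big].
\]
For small $\theta$ and small $c_0/w$, the bracket is at least $\theta q^2$.
\end{itemize}
This proves i). We may also require $c_0<w<1/4$.

For ii), if $z$ is not real, all the numbers $\im d_j=(\beta_j-|z|^{-2})\im z$ have the same strict sign, so $k(z)$ is not real. On $[0,1)$ we have $k\ge0$, and on $[-\rho,0]$ we have $|k|\le2w<1/2$. The point $1$ is a pole, and on $(1,\rho]$ we have $-k\ge w/(\sigma\eta)>\chi$.
\end{IEEEproof}

\textbf{Proof of Theorem \ref{upper}.}
Assume $\|e(0)\|=1$ and fix a time $n_0$. We keep $L(n)$ and $F(n)$ constant for $n\ge n_0$ and extend them constantly to $n<0$. This changes neither $e(n_0)$ nor the hypotheses.

After time $n_0$ the iteration splits into modes with eigenvalues $\lambda\in[1/\chi,2]$. The generating function of a mode is rational with denominator $(1-z)\prod_j(1-\beta_jz)\cdot(1+\lambda k(z))$. This polynomial is positive at $z=1$ and, by Lemma~\ref{symbol} ii), has no zero in $|z|\le\rho$. Therefore $\xi(n)=\rho^ne(n)$, extended by zero to $n<0$, decays geometrically.

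Let $g=L\xi$, and let $\mathcal K$ be the filter with symbol $k(\rho\zeta)$. Taking transforms in \eqref{rule} gives
\begin{equation}\label{loop}
\xi+\mathcal Kg=f,\qquad \hat f=\frac{e(0)}{1-\rho\zeta}.
\end{equation}
Here $f(n)=-\rho^ne(0)$ for $n<0$ and $f(n)=0$ otherwise, so $\|f\|^2\le1/\sigma\le C\chi$.

By \eqref{speedEq}, $\Pi/3\preceq FF^T\preceq2\chi\Pi$ and $L^+=F(I+E)F^T$, where $E=F^+(L^+-FF^T)(F^+)^T$ has norm at most $v$. Put
\[
p=F^Tg,\qquad Y=\|p\|,\qquad U=\|g\|_r,\qquad v'=v\log(2m).
\]
Then $\xi=F(I+E)p$ and $\|g\|^2\le3Y^2$. We take the inner product of \eqref{loop} with $Mg$.

We have $F^TMg=Mp+[F^T,M]g$, $\|M\|\le C$ and $\langle Hp,p\rangle=0$. Lemma~\ref{comm} therefore gives
\begin{equation}\label{energy}
\begin{split}
\langle Mg,\xi\rangle&\ge\frac\theta mY^2+\theta\|Pp\|^2-Cv'(U+Y)^2\\
&\ge\frac{\theta}{2m}Y^2+\frac{\theta}{6m}\|g\|^2+\theta\|Pp\|^2-Cv'(U+Y)^2.
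\end{split}
\end{equation}
Next, $P\mathcal Kg=Pf-FPp+[F,P]p-PFEp$. Since $1/\eta\le\sqrt\chi$, its norm is at most $\|f\|+\sqrt{2\chi}\|Pp\|+3v\sqrt\chi\,Y$. Thus
\begin{equation}\label{low}
\|Pp\|^2\ge\frac1{6\chi}\|P\mathcal Kg\|^2-5v^2Y^2-C.
\end{equation}
Insert \eqref{low} into \eqref{energy}, add $\langle Mg,\mathcal Kg\rangle$, and apply Parseval and \eqref{symbolEq}. The result is
\begin{equation}\label{coercive}
\langle Mg,f\rangle\ge\frac{\theta}{2m}Y^2+\frac{c_1}{m}U^2-Cv'(U+Y)^2-C\ge\frac{\theta}{4m}Y^2-C,
\end{equation}
where the last step holds if the constant in \eqref{mcond} is small enough.

To bound the left side, recall that $g$ vanishes for $n<0$. The sequences $f$ and $P_j^*f$ vanish for $n\ge0$ and are bounded by one. For $n\ge0$ it follows that $\|(P_jf)(n)\|\le\beta_j^n$ and $\|(PP^*f)(n)\|\le\beta_m^n$. Hence
\[
\langle Mg,f\rangle=\langle g,M^*f\rangle\le C\|g\|\sum_j\eta_j^{-1/2}\le C\eta^{-1/2}Y.
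\]
Together with \eqref{coercive}, this gives $Y\le Cm\eta^{-1/2}$.

Finally, for $n\ge0$ we have $\xi(n+1)=\rho(\xi(n)-y(n))$, where $y=\sum_{l\ge0}\kappa_l\rho^lZ^lg$ and $\kappa_l=\sum_jw_j\beta_j^l$. Since $0\le\kappa_l\rho^l\le(1-\eta/2)^l$ and $\|F^TZ^lg\|\le Y+lv\|g\|$, we get $\|F^Ty\|\le CY/\eta^2$. Summing the inequality $\|\xi(n)\|^2-\|\xi(n+1)\|^2\le2\xi(n)^Ty(n)$ over $n\ge n_0$ yields
\[
\|\xi(n_0)\|^2\le2\|(I+E)p\|\,\|F^Ty\|\le Cm^2\eta^{-3}\le C\,16^m.
\]
So $\|e(n_0)\|\le C4^m\rho^{-n_0}$ with $\rho=1+c_02^m/\chi$, as claimed. \EndProof

\subsection{Proof of Theorem \ref{statLower}}

Let $k(z)=z\kappa(z)/(1-z)$. Throughout, $\chi$ is large in terms of $K$. We first show that a fast recurrence must be weakly damped at many separated frequencies. We then couple those frequencies to one another.

\begin{lemma}\label{freq}
Under the hypothesis of the theorem, there are $J\asymp\log\chi$ nonzero frequencies $\omega_1,\dots,\omega_J$ of the same sign, with $|\omega_1|\le1$ and $|\omega_{j+1}|\le|\omega_j|/2$, such that
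\[
k(e^{i\omega_j})=-\ell_j^2(1+i\delta_j),\qquad 0\le\delta_j\le\frac{CK}{\log\chi},\qquad 1\le\ell_j\le\sqrt{\chi/2},\qquad \ell_j|\omega_j|\le C.
\]
\end{lemma}
\begin{IEEEproof}
Let $\rho=e^{1/(K\sqrt\chi)}$. For the fixed Laplacian $\lambda\Pi$, with $\lambda\in[1/\chi,2]$, the error has generating function $e(0)/(1-z+\lambda z\kappa(z))$. By hypothesis it has no pole in $|z|<\rho$. So $k(1)=\infty$, and $k$ omits $[-\chi,-1/2]$ in that disk. Consequently
\[
\psi(z)=\Big(\frac{k(z)+\chi}{\chi(2k(z)+1)}\Big)^{1/2}
\]
is holomorphic there with positive real part. It is real on the real axis, with $\psi(0)=1$ and $\psi(1)=(2\chi)^{-1/2}$. Harnack's inequality gives $\psi(1-s)\ge s\psi(0)/2$ and $\psi(1-s)\le2(1+s/(\rho-1))\psi(1)$. Therefore
\begin{equation}\label{harnack}
s/2\le\psi(1-s)\le3Ks,\qquad \chi^{-1/2}\le s\le1.
\end{equation}

The Poisson kernel of the unit disk at $1-s$ is at least $s/(s^2+\omega^2)$. Applying the Poisson formula to $\re\psi$ with $s=\chi^{-1/2}$ gives
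\begin{equation}\label{budget}
\int_{\chi^{-1/2}}^1\frac{\re\psi(e^{i\omega})}{\omega^2}\,d\omega\le CK.
\end{equation}
We also apply it to $\re(\psi^{\pm1/2})\ge|\psi|^{\pm1/2}/\sqrt2$. By \eqref{harnack}, the means of $|\psi(e^{i\omega})|^{1/2}$ and $|\psi(e^{i\omega})|^{-1/2}$ over $\omega\in[s,2s]$ are at most $C\sqrt{Ks}$ and $C/\sqrt s$, respectively.

Consider the intervals $[s,2s]$ with $s$ a power of $1/4$ in $[\chi^{-1/4},\chi^{-1/8}]$. Their number is of order $\log\chi$. By \eqref{budget}, on at least half of them the mean of $\re\psi$ is at most $CKs/\log\chi$. In each such interval, Markov's inequality provides a point $\omega$ where all three functions are at most four times their means. At this point,
\[
c\omega\le|\psi|\le CK\omega,\qquad \re\psi\le\frac{CK}{\log\chi}|\psi|.
\]
With $\gamma=1/(2\chi)$, the definition of $\psi$ reads
\[
-k=\frac12+\frac{1-\gamma}{2(\gamma-\psi^2)}.
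\]
For large $\chi$, $|\psi|$ is small and $\gamma\le|\psi|^2$. So $\gamma-\psi^2$ has real part of order $|\psi|^2$ and argument $O(K/\log\chi)$. It follows that $k=-\ell^2(1+i\delta)$, with $\ell\asymp1/|\psi|$ and $|\delta|\le CK/\log\chi$. This gives the stated bounds on $\ell$.

At least half of the selected points have $\delta\ge0$, or at least half have $\delta\le0$. Keep those points. In the second case replace each $\omega$ by $-\omega$, which conjugates $k$.
\end{IEEEproof}

\textbf{Proof of Theorem \ref{statLower}.}
Let $u_j=e^{i\omega_j}$ and $D=\diag(\delta_j)$. Define the $J\times J$ matrix $T$ with zero diagonal and
\[
T_{jl}=\frac1{l-j}\cdot\frac{u_j-1}{u_j-\bar u_l},\qquad j\ne l.
\]
The frequencies have the same sign, so $|T_{jl}|\le1/|j-l|$ and $\|T\|\le C\log J$. The matrix $B=T+T^T$ is real, because for $j\ne l$
\[
B_{jl}=\frac1{l-j}\cdot\frac{u_j-u_l}{u_ju_l-1}=\frac1{l-j}\cdot\frac{\sin((\omega_j-\omega_l)/2)}{\sin((\omega_j+\omega_l)/2)}\ge\frac1{3|j-l|}.
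\]
Testing on the vector of ones shows that the largest eigenvalue of $B$ is at least $c\log J$. The largest eigenvalue of $tB-D$ is continuous in $t$ and nonpositive at $t=0$. Hence there are a real vector $y\ne0$ and a number $t$ with
\begin{equation}\label{critical}
tBy=Dy,\qquad 0\le t\le\frac{CK}{\log\chi\,\log J}.
\end{equation}

On $\mathbb C^{2J}$, let $U=\diag(u_1,\dots,u_J,\bar u_1,\dots,\bar u_J)$, $\Lambda=\diag(\ell_1,\dots,\ell_J,\ell_1,\dots,\ell_J)$, and
\[
G_0=\Lambda\begin{pmatrix}I&tB\\tB&I\end{pmatrix}\Lambda,\qquad
F_0=\Lambda\begin{pmatrix}I&tT\\t\overline T&I\end{pmatrix}.
\]
Set $L(n)=U^{-n}G_0^{-1}U^n$ and $F(n)=U^{-n}F_0U^n$. We identify $\mathbb C^{2J}$, as a real Euclidean space, with $\one^\perp\subset\mathbb R^{4J+1}$. Extended by zero on $\one$, the $L(n)$ become real symmetric Laplacians on the complete graph.

Since $t\|T\|\le CK/\log\chi$, we may assume $\|tB\|\le1/2$. Then $I/2\preceq G_0\preceq\chi I$, which is Assumption~\ref{gap}. Also
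\[
0\preceq F_0F_0^*-G_0=t^2\Lambda\diag(TT^*,\overline TT^T)\Lambda\preceq\frac{CK^2}{\log^2\chi}\,G_0.
\]
The diagonal blocks of $[U,F_0]$ vanish. Its upper right block has entries $t\ell_j(u_j-1)/(l-j)$ for $j\ne l$, and its lower left block is the conjugate. By Hilbert's inequality~\cite{HLP}, the matrix with entries $1/(l-j)$ and zero diagonal has norm at most $\pi$. Since $\ell_j|u_j-1|\le C$,
\[
\|F(n+1)-F(n)\|=\|[U,F_0]\|\le Ct.
\]
For large $\chi$, the speed is therefore at most $CK/(\log\chi\log\log\chi)$.

Put $\xi(n)=U^ne(n)$. By \eqref{stationary}, the generating function $\hat\xi(z)=\sum_n\xi(n)z^n$ is rational and satisfies
\[
(I-zU)\big(G_0+k(zU)\big)G_0^{-1}\hat\xi(z)=e(0).
\]
If $e(n)\to0$ for every $e(0)$, then $\hat\xi$ never has a pole at $z=1$, and so $G_0+k(U)$ is invertible. However,
\[
G_0+k(U)=\Lambda\begin{pmatrix}-iD&tB\\tB&iD\end{pmatrix}\Lambda,
\]
and by \eqref{critical} the middle matrix annihilates $(y,iy)$. This contradiction proves the theorem. \EndProof

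\subsection{Proof of Theorem \ref{mobile}}

In this proof, constants may depend on $\Gamma$ and $\epsilon$ is small. We denote cells by $u,u'$, the cell of agent $i$ by $u_i$, and the population of cell $u$ by $N_u$. The round is omitted when it is fixed. We repeatedly use that an annulus of width $O(\epsilon)$ around a unit circle meets $O(1/\epsilon)$ cells.

\emph{A comparison network.} Let $D_u\asymp\epsilon^{-2}$ be the number of cells within distance $1$ of $u$. Assumption~\ref{motion} gives
\begin{equation}\label{degree}
d_i=(1+O(\epsilon))N_{u_i}D_{u_i},\qquad N_u\asymp\bar d\epsilon^2.
\end{equation}
Let $W_{uu'}=\bar d/(D_uD_{u'})$ if $|u-u'|\le1$, including $u=u'$, and $W_{uu'}=0$ otherwise. Let $\theta_u=\sum_{u'}W_{uu'}\asymp\bar d\epsilon^2$, $\Theta=\diag(\theta_u)$, $\mathcal L=\Theta-W$ and $T=\Theta^{-1}W$. These matrices do not depend on time. Let $\bar L$ be the Laplacian on the agents with weights $\bar a_{ij}=W_{u_iu_j}/(N_{u_i}N_{u_j})$.

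Group the cells into square blocks of side $1/3$. Each block contains a number of agents of order $\bar d$, and $\bar a_{ij}\ge c/\bar d$ for agents in equal or touching blocks. If $x_Q$ is the mean of $x$ over block $Q$, it follows that
\begin{equation}\label{blocks}
\sum_Q\sum_{i\in Q}(x_i-x_Q)^2+\bar d\sum_{Q,Q'\text{ touching}}(x_Q-x_{Q'})^2\le Cx^T\bar Lx.
\end{equation}
Two points of $\Omega$ at distance at most $3$ lie in equal or touching squares of side $4$. Their blocks are thus joined by a chain of boundedly many touching blocks. Decomposing $x_i-x_j$ along such a chain and using \eqref{blocks}, we obtain
\begin{equation}\label{local}
\sum_{i,j}Y_{ij}(x_i-x_j)^2\le C\epsilon\,x^T\bar Lx
\end{equation}
for every nonnegative matrix $Y$ that has row and column sums $O(\epsilon)$ and is supported on pairs of agents at distance at most $3$.

By \eqref{degree}, $|a_{ij}-\bar a_{ij}|=O(\epsilon/\bar d)$ for $i\ne j$, except for pairs at distance $1+O(\epsilon)$, where it is $O(1/\bar d)$. Hence \eqref{local} applies to these differences and gives
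\begin{equation}\label{similar}
(1-C\epsilon)\bar L\preceq L\preceq(1+C\epsilon)\bar L.
\end{equation}
The graph of touching blocks is connected, and for a square of side $R$ its Laplacian has gap at least $c/R^2$. So \eqref{blocks} and \eqref{similar} prove the claims about $\chi$.

\emph{The factor.} Let $S$ be the incidence matrix, with $S_{iu}=1$ if $u_i=u$ and $S_{iu}=0$ otherwise. If $f$ lists the cell means of $x$, then
\[
x^T\bar Lx=f^T\mathcal Lf+\sum_i\frac{\theta_{u_i}}{N_{u_i}}(x_i-f_{u_i})^2.
\]
For $b\perp\one$ and $g=S^Tb$, maximizing $2b^Tx-x^T\bar Lx$ gives
\[
b^T\bar L^+b=g^T\mathcal L^+g-g^T\Theta^{-1}g+\sum_i\frac{N_{u_i}}{\theta_{u_i}}b_i^2.
\]
Substituting $g=\mathcal L\Theta^{-1}g+T^Tg$ in the first term, we find
\[
\bar L^+=\Pi\big(X+ST\mathcal L^+T^TS^T\big)\Pi,\qquad X=\diag(N_{u_i}/\theta_{u_i})+S\Theta^{-1}W\Theta^{-1}S^T.
\]
For any $b\in\mathbb R^N$, put $z_i=b_iN_{u_i}/\theta_{u_i}$. Then $b^TXb=\frac12\sum_{i,j}\bar a_{ij}(z_i+z_j)^2$. Keeping only the pairs in a common block shows that $X\succeq cI$. Thus $\bar L^+=FF^T$, where
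\[
F=\Pi\,\big[\,X^{1/2},\ \ ST(\mathcal L^+)^{1/2}\,\big].
\]

\emph{Its increments.} In one round, $u_i$ moves by at most $3\epsilon$. The numbers $D_{u_i}$, $\theta_{u_i}$ and $d_i$ change by factors $1+O(\epsilon)$, and by \eqref{degree} so does $N_{u_i}$. The entries of the second term of $X$ are $O(1/\bar d)$. They change by factors $1+O(\epsilon)$, except for the $O(\epsilon\bar d)$ entries per row that correspond to distances $1+O(\epsilon)$. The symmetric matrix $X(n+1)-X(n)$ therefore has absolute row sums $O(\epsilon)$. Since $X\succeq cI$,
\[
\|X(n+1)^{1/2}-X(n)^{1/2}\|\le C\|X(n+1)-X(n)\|\le C\epsilon.
\]

Now let $\Delta=(S(n+1)-S(n))T$, whose rows sum to zero. Its entry $\Delta_{iu}$ is $O(\epsilon^2)$ when $|u-u_i|=1+O(\epsilon)$, is $O(\epsilon^3)$ for closer cells, and vanishes for farther ones. Using the cells of round $n$, the matrix $Y_{ij}=|\Delta_{iu_j}|/N_{u_j}$ has row and column sums $O(\epsilon)$. For any $f$, put $x=S(n)f$. Cauchy--Schwarz and \eqref{local} give
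\[
\|\Delta f\|^2\le C\epsilon\sum_{i,j}Y_{ij}(x_i-x_j)^2\le C\epsilon^2x^T\bar L(n)x=C\epsilon^2f^T\mathcal Lf.
\]
So $\|\Delta(\mathcal L^+)^{1/2}\|\le C\epsilon$, and hence $\|F(n+1)-F(n)\|\le C\epsilon$. Together with \eqref{similar}, this proves \eqref{speedEq} with $v=C_\Gamma\epsilon$. \EndProof

\end{document}
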